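# LIMITS OF ℓ₁ RECOVERY WITHOUT SIGN CONSTRAINTS FOR VANDERMONDE SYSTEMS WITH ARBITRARY COMPLEX NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuchs showed that ℓ₁ minimization recovers every non-negative vector with fewer than $n/2$ non-zero entries from an $n\times m$ real Vandermonde system, however large $m$ is. We determine, up to a constant factor, what remains of this result for complex vectors, when the nodes may be placed anywhere in the complex plane and the ℓ₁ norm may be weighted at will.

Recovery of all $q$-sparse vectors forces $q<2m/(m-n+2)$, and recovery of all 2-sparse vectors forces $m<3.68\,n$. In the other direction, when $m-n\to\infty$ and $m-n=o(m)$, nodes spread over the Riemann sphere reach $q=(2\ln 2-o(1))\,m/(m-n)$. In that regime they beat every choice of nodes on a line or a circle by a factor of at least $2\ln2-o(1)$.

A bound $m\le C_d\,n$ for 2-sparse recovery also holds for Vandermonde matrices in $d$ variables.

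## 1. INTRODUCTION

Let $A$ be the $(n,m)$-matrix, $m>n$, whose columns are
$$[\,1\ \ \alpha_j\ \ \alpha_j^2\ \dots\ \alpha_j^{n-1}\,]^T,\qquad j=1,\dots,m, \tag{1}$$
with distinct nodes $\alpha_j$. Throughout, $k=m-n$.

For real nodes, Fuchs [1] proved that a linear program recovers $x_o\ge 0$ from $b=Ax_o$ as soon as $\|x_o\|_0\le\lfloor (n-1)/2\rfloor$; see also [2]. Neither the number of nodes nor their position matters. He concluded by suggesting that the sign constraint is unavoidable for linear programming.

We examine this suggestion for the programs
$$\min_x\ \sum_j w_j|x_j|\quad\text{subject to}\quad Ax=b, \tag{P$_w$}$$
where the designer chooses both the nodes $\alpha_j\in\mathbb C$ and the weights $w_j>0$. We say that $(A,w)$ *has order* $q\ge1$ if every $x_o\in\mathbb C^m$ with $\|x_o\|_0\le q$ is the unique solution of (P$_w$) for $b=Ax_o$. Let $q^*(n,m)$ be the largest order over all nodes and weights. For comparison, Prony's method recovers $\lfloor n/2\rfloor$ entries for any nodes, and ℓ₁ minimization with a random matrix recovers a constant times $n/\log(em/n)$ entries [3].

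The closest earlier results concern a line or a circle. For the $m$-th roots of unity, the uncertainty principle of Donoho and Stark [4] gives order $q$ whenever $2qk<m$, and recoverable supports are studied in [5]. Spikes on the unit circle are recovered under a separation condition [6], which cannot be dropped [7]. The continuous version of our problem is studied by Benyamini, Kroó and Pinkus [8]. For the $k$-dimensional space of trigonometric polynomials, $k$ odd, the critical fraction of the circle, which plays the role of $q/m$, is exactly $1/(k+1)$. This was proved by Malykhin and Ryutin [9] for large $k$ and by Areshidze [10] in general.

Nodes in the plane have no ordering, so arguments based on sign changes are not available. We know of no earlier result that prevents a well-chosen complex Vandermonde matrix from performing like a random one. We will prove that, for all $m>n$,
$$q^*(n,m)<\frac{2m}{k+2},\qquad\text{and}\qquad q^*(n,m)\le 1\ \text{ if }\ m\ge \tfrac{3\sqrt6}{2}\,n. \tag{2}$$
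We will also show that leaving the circle does help:
$$q^*(n,m)\ge(2\ln2-o(1))\,\frac mk\qquad\text{as } k\to\infty,\ k/m\to0. \tag{3}$$
In this regime, nodes on a line or a circle give at most $(1+o(1))\,m/k$.

As in [1], the argument starts by squaring a polynomial. There the square certifies recovery. Here it produces a vector of the kernel of $A$ that prevents recovery.

## 2. RECOVERY CONDITIONS FOR (P$_w$)

By the null space property [3, Theorem 4.5], $(A,w)$ has order $q$ if and only if
$$\sum_{j\in S}w_j|v_j|<\sum_{j\notin S}w_j|v_j|\qquad\text{for all } v\in\ker A\setminus\{0\},\ |S|\le q. \tag{4}$$
Recovery of real vectors is characterized in the same way by the real kernel. For a real matrix the two conditions are equivalent [11]: apply the real one to $\mathrm{Re}(e^{i\theta}v)$ and integrate over $\theta$. Our upper bounds therefore apply to real signed vectors for the Vandermonde matrices of [1]. They also apply to the real Fourier matrices of [1], which are row equivalent to (1) with $\alpha_j=\cos\omega_j$.

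Put $c_j=1/\prod_{l\ne j}(\alpha_j-\alpha_l)$ and $\nu_j=w_j|c_j|$.

**Lemma 1:** $(A,w)$ has order $q$ if and only if
$$\sum_{j\in S}\nu_j|F(\alpha_j)|<\frac12\sum_{j=1}^m\nu_j|F(\alpha_j)| \tag{5}$$
for all $|S|\le q$ and all non-zero polynomials $F$ of degree less than $k$.

*Proof:* The divided difference $\sum_j c_jR(\alpha_j)$ vanishes for every polynomial $R$ of degree at most $m-2$. Hence the vectors $(c_jF(\alpha_j))_j$ with $\deg F<k$ lie in $\ker A$. They form a space of dimension $k$, so they fill the kernel, and (4) becomes (5). □

We need two standard tools. The first underlies the Welch bound [12]. For a Hermitian matrix $M$, the Cauchy–Schwarz inequality on the eigenvalues gives
$$(\operatorname{tr}M)^2\le \operatorname{rank}(M)\sum_{i,j}|M_{ij}|^2. \tag{6}$$
The second is the scaling theorem of Barthe [13] and Forster [14], whose proof we recall. Products of vectors are taken entrywise.

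**Lemma 2:** Let $V\subset\mathbb C^m$ have dimension $h\ge1$. Suppose that its restriction to each non-empty proper set $Y$ of coordinates has dimension greater than $h|Y|/m$. Then there is a positive vector $g$ such that the orthogonal projection onto $gV$ has constant diagonal $h/m$.

*Proof:* Let the columns of $B$ be a basis of $V$. For $\theta\in\mathbb R^m$ set
$$\Phi(\theta)=\log\det\big(B^*\operatorname{diag}(e^{\theta})B\big)-\frac hm\sum_j\theta_j .$$
The derivative $\partial\Phi/\partial\theta_j$ is the $j$-th diagonal entry of the projection onto $e^{\theta/2}V$, minus $h/m$. It thus suffices to show that $\Phi$ has a minimum.

Given $\theta$, renumber so that $\theta_1\ge\dots\ge\theta_m$, and let $\rho_l$ be the rank of the first $l$ rows of $B$. The rows at which this rank increases form a non-singular submatrix. Keeping only its term in the Cauchy–Binet formula and summing by parts, we get
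$$\Phi(\theta)\ge\sum_{l=1}^{m-1}\Big(\rho_l-\frac{hl}m\Big)(\theta_l-\theta_{l+1})-C\ \ge\ \frac{\theta_1-\theta_m}{m}-C,$$
where $C$ depends only on $B$. Since $\Phi$ is unchanged when a constant is added to all the $\theta_j$, its minimum is attained. □

## 3. THE CASE OF ARBITRARY COMPLEX NODES

### 3.1. Necessary conditions for recovery

For an integer $h\ge1$, let $V_h=\{(f(\alpha_j))_j:\deg f<h\}$. The proofs compare two matrices. One depends on the weights, and the other only on the nodes.

The first is the orthogonal projection $P$ onto $\nu^{1/2}V_D$, where $D=\lceil k/2\rceil$. Its trace is $D$, and its diagonal is positive because $V_D$ contains the constants. If $\deg f<D$, then $\deg f^2<k$. So if $(A,w)$ has order $q$, condition (5) with $F=f^2$ gives
$$\sum_{j\in S}|y_j|^2<\frac12\|y\|_2^2\qquad\text{for all } y\in\operatorname{range}P\setminus\{0\},\ |S|\le q. \tag{7}$$

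For the second, fix $1\le h\le m$. If $h<m$, Lemma 2 applies to $V_h$, since $\min(|Y|,h)>h|Y|/m$ for non-empty proper $Y$. If $h=m$, its conclusion is trivial. Let $G$ be $m/h$ times the resulting projection onto $gV_h$, and put $t_{ij}=|G_{ij}|^2$. Then $G$ is positive semidefinite with unit diagonal, and $G^2=(m/h)G$. Hence
$$0\le t_{ij}=t_{ji}\le1,\qquad t_{ii}=1,\qquad \sum_j t_{ij}=\frac mh\quad\text{for every } i. \tag{8}$$

Each column of the entrywise product $P\circ G$ lies in $\nu^{1/2}gV_{D+h-1}$, because degrees add under multiplication. Therefore
$$\operatorname{rank}(P\circ G)\le D+h-1. \tag{9}$$

**Theorem 1:** If a Vandermonde matrix with distinct complex nodes has order $q$ for some positive weights, then
$$q\,\big(\lceil k/2\rceil+1\big)<m. \tag{10}$$

*Proof:* Take $h=\lceil m/q\rceil$. By (8), the numbers $t_{i1},\dots,t_{im}$ lie in $[0,1]$ and have sum at most $q$. So $\sum_j|P_{ij}|^2t_{ij}$ is at most the sum of the $q$ largest of the numbers $|P_{ij}|^2$, $1\le j\le m$. The $i$-th column of $P$ has squared norm $P_{ii}$, so (7) yields
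$$\sum_j|P_{ij}|^2t_{ij}<\tfrac12P_{ii}.$$
Thus $P\circ G$ has trace $D$ and squared Frobenius norm less than $D/2$. By (6) and (9),
$$D^2<(D+h-1)\,D/2,$$
that is, $D<h-1$. Both sides are integers, so $D+1\le h-1<m/q$. □

The bound (10) excludes $q=3$ once $m\ge3n$, but it does not exclude $q=2$ for large $m$. For that we use the $2\times2$ minors of $\frac12I-P$.

**Theorem 2:** If a Vandermonde matrix with distinct complex nodes has order 2 for some positive weights, then
$$m<\tfrac{3\sqrt6}{2}\,n<3.68\,n .$$

*Proof:* Put $a_i=P_{ii}$ and $\eta_i=\frac12-a_i$. The largest eigenvalue of the principal submatrix of $P$ on $S$ is the maximum of $\sum_{j\in S}|y_j|^2$ over unit vectors $y$ in the range of $P$. By (7), it is less than $\frac12$ when $|S|\le2$. Hence
$$\eta_i>0,\qquad |P_{ij}|^2<\eta_i\eta_j\quad(i\ne j).$$

Take $h=\lceil m/6\rceil$, so that $\sum_{j\ne i}t_{ij}\le5$. Define
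$$\gamma_i=\frac{a_i}{a_i^2+5\eta_i^2},\qquad M_{ij}=\sqrt{\gamma_i\gamma_j}\,P_{ij}G_{ij}.$$
Using $2\gamma_i\eta_i\gamma_j\eta_j\le\gamma_i^2\eta_i^2+\gamma_j^2\eta_j^2$ and the symmetry of $t_{ij}$, we get
$$\sum_{i,j}|M_{ij}|^2\le\sum_i\gamma_i^2(a_i^2+5\eta_i^2)=\sum_i\gamma_ia_i=\operatorname{tr}M.$$
Then (6) and (9) give
$$\operatorname{tr}M\le D+h-1<D+m/6. \tag{11}$$

On the other hand, since $\frac14+6\eta_i^2\ge\sqrt6\,\eta_i$,
$$1-\gamma_ia_i=\frac{5\eta_i^2}{\frac14-\eta_i+6\eta_i^2}\le\frac{5\eta_i}{\sqrt6-1}=(\sqrt6+1)\,\eta_i .$$
Let $E=\sum_i\eta_i=m/2-D$, so that $E\le n/2$. Summing over $i$ and using (11),
$$m-(\sqrt6+1)E\le \operatorname{tr}M<\frac m2-E+\frac m6 .$$
Hence $m<3\sqrt6\,E\le\frac{3\sqrt6}2n$. □

Theorems 1 and 2 together prove (2).

### 3.2. Comments

• Theorem 1 has the right order of magnitude for all $m>n\ge2$. Order 1 is always attained by taking for $w_j$ the Euclidean norms of the columns, no two of which are parallel. The roots of unity attain every $q<m/(2k)$ by [4]. Hence
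$$\frac{m}{4(m-n)}\le q^*(n,m)<\frac{2m}{m-n}.$$

• For general matrices of ranks $D$ and $h$, the entrywise product can have rank $Dh$. The much smaller bound (9) is the property of Reed–Solomon codes on which algebraic decoding rests [15]. The same property is what defeats ℓ₁ minimization.

• Non-convex powers raise the bound $2m/k$ only by a factor of about $1/p$. Suppose that minimizing $\sum_j w_j|x_j|^p$, with $0<p\le1$, uniquely recovers all $q$-sparse complex vectors, and put $r=\lceil2/p\rceil$. Then
$$q\,(\lceil k/r\rceil+1)<m .$$
Indeed, for a non-zero $v\in\ker A$, the $q$ largest of the numbers $y_j=w_j|v_j|^p$ must carry less than half of their sum. As in [16], this persists for $y_j^\tau$ with $\tau=2/(rp)\le1$. To see it, scale the $q$-th largest number to 1; the power $\tau$ then lowers the larger numbers and raises the smaller ones. Taking $v_j=c_jf(\alpha_j)^r$ gives (7) with $D=\lceil k/r\rceil$ and $\nu_j=(w_j|c_j|^p)^\tau$, and the proof of Theorem 1 applies unchanged. For $m\ge2n$, matching the bound of [1] thus requires $p=O(1/n)$.

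## 4. THE CASE OF NODES SPREAD OVER THE SPHERE

### 4.1. Sufficient condition for recovery

Identify $\mathbb C\cup\{\infty\}$ with the unit sphere by stereographic projection. The normalized area measure is $d\sigma=\pi^{-1}(1+|z|^2)^{-2}\,dx\,dy$, where $z=x+iy$. To a polynomial $F\ne0$ of degree less than $k$ we attach the function
$$u_F(z)=|F(z)|\,(1+|z|^2)^{-(k-1)/2},$$
which is continuous on the sphere. This family of functions is invariant under rotations. Indeed, if $Rz=(az+b)/(\bar a-\bar bz)$ with $|a|^2+|b|^2=1$, then $u_F\circ R$ is attached to the polynomial $(\bar a-\bar bz)^{k-1}F(Rz)$.

The next inequality is known. It belongs to the results of Kulikov, Nicola, Ortega-Cerdà and Tilli [17] (see also Frank [18]), obtained by the method of Nicola and Tilli [19]. We include the argument for the case we need.

**Lemma 3:** For every measurable set $\Omega$,
$$\int_\Omega u_F\,d\sigma\le\Big(1-(1-\sigma(\Omega))^{(k+1)/2}\Big)\int u_F\,d\sigma .$$

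*Proof:* The case $k=1$ is trivial. Otherwise let $\beta=(k-1)/2$ and $u=u_F$, and scale the metric so that the sphere has area 1. The function $u$ has a finite, non-empty zero set on the sphere. Elsewhere it is real analytic and $\Delta\log u=-4\pi\beta$. So $\mu(t)=\sigma(u>t)$ decreases continuously and strictly from 1 to 0 on $[0,\max u]$.

At a regular value $t$, the divergence theorem and the coarea formula give
$$\int_{u=t}|\nabla u|=4\pi\beta t\mu(t),\qquad\int_{u=t}|\nabla u|^{-1}=-\mu'(t).$$
The product of these integrals is at least the squared length of the level set. By the isoperimetric inequality, that is at least $4\pi\mu(1-\mu)$. Hence the increasing function $\log(1-\mu(t))$ has derivative at least $1/(\beta t)$ almost everywhere, and $(1-\mu(t))^\beta/t$ is non-decreasing.

In terms of the decreasing rearrangement $u^*=\mu^{-1}$, this says that $u^*(s)/(1-s)^\beta$ is non-decreasing in $s$. An interval $[0,s]$ therefore carries no larger a share of $\int_0^1u^*$ than of $\int_0^1(1-s)^\beta ds$. The latter share is $1-(1-s)^{\beta+1}$. □

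**Theorem 3:** There is an absolute constant $C_0$ with the following property. For all $m>n$ there are distinct complex nodes and positive weights that have order $q$ for every $1\le q\le m$ satisfying
$$2\,(1-q/m)^{(k+1)/2}>1+C_0\sqrt{k/m}. \tag{12}$$

*Proof:* By [20], the unit sphere can be divided into $m$ cells $R_j$ of equal area and Euclidean diameter at most $7/\sqrt m$. Their geodesic diameter is then at most $\delta=11/\sqrt m$. Choose distinct finite nodes $\alpha_j\in R_j$ and set
$$w_j=(1+|\alpha_j|^2)^{-(k-1)/2}\prod_{l\ne j}|\alpha_j-\alpha_l| .$$
Then $\nu_j|F(\alpha_j)|=u(\alpha_j)$, where $u=u_F$. We compare these samples with integrals over the cells. Below, $C$ denotes absolute constants and $B(\xi,r)$ is a geodesic ball.

At $z=0$, the pointwise Lipschitz constant of $u$ is at most $|F'(0)|$. Average Cauchy's formula for $F'(0)$ over the circles of radius at most $k^{-1/2}$. On this disc $(1+|z|^2)^{(k+3)/2}\le e^2$, so
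$$|F'(0)|\le Ck^{3/2}\int_{B(0,\,2/\sqrt k)}u\,d\sigma .$$
By rotation invariance, the corresponding bound on the Lipschitz constant holds at every point. For $\xi\in R_j$, integrate it along the geodesic from $\xi$ to $\alpha_j$. Since $\delta\le11/\sqrt k$, we get
$$|u(\xi)-u(\alpha_j)|\le C\delta k^{3/2}\int_{B(\xi,\,13/\sqrt k)}u\,d\sigma .$$
These balls have measure at most $C/k$. Integrating in $\xi$ and using Fubini's theorem gives
$$\sum_j\int_{R_j}|u-u(\alpha_j)|\,d\sigma\le C_0\sqrt{k/m}\int u\,d\sigma. \tag{13}$$

Let $|S|\le q$ and $\Omega=\bigcup_{j\in S}R_j$. By (13) and Lemma 3,
$$\frac1m\Big(\sum_{j\in S}u(\alpha_j)-\sum_{j\notin S}u(\alpha_j)\Big)\le\Big(1-2(1-q/m)^{(k+1)/2}+C_0\sqrt{k/m}\Big)\int u\,d\sigma .$$
Under (12) the right side is negative, which is condition (5). □

To obtain (3), fix $0<\kappa<2\ln2$ and take $q=\lfloor\kappa m/k\rfloor$. As $k\to\infty$ and $k/m\to0$, the left side of (12) tends to $2e^{-\kappa/2}>1$ and the right side tends to 1.

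### 4.2. Comments

• The constant $2\ln2\approx1.386$ is out of reach on a line or a circle. The following estimate, in the spirit of [8], is included only for this comparison.

**Proposition:** If $k\ge2$, the nodes lie on a line or a circle, and $(A,w)$ has order $q$, then $q\le(m-1)/(k-1)$.

*Proof:* A Möbius transformation that keeps the nodes finite preserves (5), after a change of the $\nu_j$. So we may assume that the nodes are real and increasing.

Let $T$ be a real monic polynomial of degree $n-1$ minimizing $\lambda=\max_j|T(\alpha_j)|/w_j>0$. By Chebyshev's alternation theorem, $T(\alpha_j)=\pm\lambda w_j$ with alternating signs on a set $X$ of $n$ indices. Among the $k$ other indices there are two successive ones, $i<i'$, with $i'-i-1\le n/(k-1)$.

Put $S=\{i,\dots,i'\}$ and $Y=X\cup\{i,i'\}$. Let $v_j=1/\prod_{l\in Y\setminus\{j\}}(\alpha_j-\alpha_l)$ on $Y$, and $v_j=0$ elsewhere. Then $Av=0$ and $v$ alternates in sign along $Y$. Since exactly two indices were inserted into $X$, the product $T(\alpha_j)v_j$ has constant sign on $Y\setminus S$. From $\sum_jT(\alpha_j)v_j=0$ we get
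$$\lambda\sum_{j\notin S}w_j|v_j|=\Big|\sum_{j\in S}T(\alpha_j)v_j\Big|\le\lambda\sum_{j\in S}w_j|v_j| .$$
So (4) fails for $S$, and $q\le|S|-1\le n/(k-1)+1=(m-1)/(k-1)$. □

• Planar concentration estimates were used for continuous $L^1$ recovery by Abreu and Speckbacher [21]. The role of Theorem 3 is to carry this idea to finite Vandermonde systems, with an error that depends only on $k/m$.

## 5. REMARKS ON SEVERAL VARIABLES

Theorem 2 has a counterpart in every dimension, with a larger constant.

**Theorem 4:** For each $d$ there is a constant $C_d$ with the following property. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let the rows of $A$ be the monomials of total degree at most $s$, evaluated at $m$ distinct nodes $\alpha_j\in\mathbb K^d$. If (P$_w$) uniquely recovers all 2-sparse vectors of $\mathbb K^m$ for some positive weights, then $m\le C_d\operatorname{rank}A$.

*Proof:* For a set $X$ of nodes, let $H_s(X)$ be the space of restrictions to $X$ of the complex polynomials of degree at most $s$, and let $h_s(X)$ be its dimension. For every integer $r\ge1$,
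$$h_{rs}(X)\le r^dh_s(X). \tag{14}$$
To see this, fix a graded monomial order, and call a monomial standard if on $X$ it is not a combination of smaller ones. The standard monomials of degree at most $s$ form a basis of $H_s(X)$, and every divisor of a standard monomial is standard. Dividing all exponents by $r$ and rounding down is at most $r^d$-to-one, which proves (14).

Choose a non-empty $X$ maximizing $L=|X|/h_{2s}(X)$, and of smallest size among the maximizers. By (14) for the full set of nodes, $m\le2^dL\operatorname{rank}A$. It remains to bound $L$, and we may assume $|X|\ge2$.

By the choice of $X$, Lemma 2 applies to $H_{2s}(X)$. It gives $g$ such that the projection $Q$ onto $gH_{2s}(X)$ has diagonal $1/L$. Put $G=LQ$ and $t_{ij}=|G_{ij}|^2$, so that $\sum_jt_{ij}=L$. Let $P$ now denote the projection onto $gwH_s(X)$.

Fix $i\ne j$ in $X$. By (4), $w_i|v_i|\le\sum_{l\ne i,j}w_l|v_l|$ on $\ker A$. The Hahn–Banach theorem then gives a vector $f$ in the row space of $A$ with $f_i=w_i$, $f_j=0$ and $|f|\le w$. We use it as a multiplier, as in Pick interpolation.

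Let $e_i$ be the $i$-th coordinate vector. The vector $y=(f/w)\,Pe_i$ on $X$ lies in the range of $Q$, and it satisfies $y_i=P_{ii}$, $y_j=0$ and $\|y\|_2^2\le P_{ii}$. For every scalar $\lambda$,
$$P_{ii}^2=|\langle y,Q(e_i-\lambda e_j)\rangle|^2\le P_{ii}\,\|Q(e_i-\lambda e_j)\|_2^2 .$$
The minimum of the last squared norm over $\lambda$ is $(1-t_{ij})/L$. Hence
$$LP_{ii}\le1-t_{ij}\qquad(i\ne j). \tag{15}$$

Set $c=2^{-d-1}$. The numbers $LP_{ii}$ lie in $[0,1]$, and their mean is $h_s(X)/h_{2s}(X)\ge2c$. So $Y=\{i:LP_{ii}\ge c\}$ has at least $c|X|$ elements. By (15), $t_{ij}\le1-c$ for $i\in Y$ and $j\ne i$.

The $r$-th entrywise power of $G$ has rank at most $h_{2rs}(X)\le r^d|X|/L$. Applying (6) to its principal submatrix on $Y$ gives
$$|Y|^2\le\frac{r^d|X|}{L}\,|Y|\,\big(1+(1-c)^{r-1}L\big),$$
and therefore $cL\le r^d+r^d(1-c)^{r-1}L$. Choose $r$, depending only on $d$, with $r^d(1-c)^{r-1}\le c/2$. Then $L\le2r^d/c$. □

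One case is not covered by Theorems 1 and 2: non-real nodes in (1), with both the signal and the minimization restricted to real vectors. The real and imaginary parts of the rows are then polynomials of degree less than $n$ in two real variables. Adding rows preserves (4), so Theorem 4 shows that 2-sparse recovery forces $m\le C_2\,n(n+1)/2$. We do not know whether a linear bound holds in this case.

## 6. CONCLUSIONS

The bound of [1] is independent of $m$, and no choice of complex nodes or of weights preserves this feature for ℓ₁ recovery of complex vectors. For $n\ge2$, the best sparsity is $m/(m-n)$ up to a constant factor, and it equals one as soon as $m\ge3.68\,n$. This confirms Fuchs's suggestion for the programs (P$_w$). We make no claim about linear programs with other objectives or additional variables.

The position of the nodes still affects the constant. When $m-n\to\infty$ and $m-n=o(m)$, it is at most 1 on a line or a circle, and it lies between $2\ln2$ and 2 in the plane. We have not determined its exact value.
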